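# Semidefinite Constraints Cannot Always Replace One Integer Variable, Even Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every large $L$ we construct a polytope with $L^{O(1)}$ variables and constraints and a single integer variable. This variable is tied to the others by one row whose coefficients are powers of two. Every semidefinite relaxation of the mixed integer hull of size at most $2^L/L^6$ underestimates the minimum of some nonnegative cost function by a factor of more than $4^L$. Enumerating the values of the integer variable gives an exact formulation of size $2^LL^{O(1)}$, so the size bound is sharp up to a polynomial in $L$.

The same happens with each further integer variable. For $L\ge k^2$, the product of $k+1$ such hulls has a linear formulation of size $L^{O(1)}$ with $k+1$ integer variables. Every semidefinite relaxation with $k$ integer variables that keeps all vertices feasible has size above $2^{L/3}$ or gap above $2^{L/(2k)}$.

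**Keywords:** divisibility, extended formulation, integrality gap, mixed integer hull, semidefinite programming.

## 1 Introduction

The subject of this paper is the mixed integer program

$$(MIP)\qquad \min\ \gamma^T(w,y),\qquad (w,y)\in\mathcal R,\quad y\in\mathbb Z,$$

where $\mathcal R\subseteq\mathbb R^d_+\times\mathbb R_+$ is a polytope and $\gamma\ge0$. Let $\mathcal P$ denote the convex hull of its feasible points. We ask whether $\mathcal P$ has an extended formulation, exact or approximate, that is not much larger than the description of $\mathcal R$.

The question is suggested by the description of the sequential knapsack polytope due to Pochet and Weismantel [17]. Their scheme treats one integer variable at a time. In an optimal solution this variable takes one of two consecutive values, and its coefficient is a difference of two consecutive values of a concave function. They propose to carry their results over to general programs that contain a row with divisible coefficients.

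For (MIP) the basic step of the scheme carries over completely. For any vector $d$ the function $g(t)=\max\{d^Tw:(w,t)\in\mathcal R\}$ is concave. Hence

$$d^Tw+(g(t)-g(t+1))(y-t)\le g(t)$$

is valid for $\mathcal P$ whenever $t$ and $t+1$ are feasible integers. These inequalities, the constraints of $\mathcal R$ and the rounded bounds on $y$ describe $\mathcal P$. Moreover, three linear programs solve (MIP).

We show that $\mathcal P$ can nevertheless be out of reach of small semidefinite programs, even if $y$ occurs only in one row with divisible coefficients. For every large $L$ we construct a polytope $\mathcal R_L$ with $L^{O(1)}$ variables and constraints whose hull $\mathcal P_L$ has the following properties.

(a) For every semidefinite relaxation of $\mathcal P_L$ of size at most $2^L/L^6$, some nonnegative cost function has minimum $1$ over $\mathcal P_L$ and infimum below $4^{-L}$ over the relaxation. The disjunctive formulation of Balas [1] is exact and has size $2^LL^{O(1)}$ (Theorem 6.2).

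(b) Let $k\ge1$ and $L\ge k^2$. Consider a semidefinite relaxation of the product of $k+1$ copies of $\mathcal P_L$ that has $k$ integer variables of arbitrary range and keeps all vertices feasible. Its size exceeds $2^{L/3}$, or its gap for nonnegative costs exceeds $2^{L/(2k)}$ (Theorem 7.2).

(c) Fix $k$, and let $L_0\ge\dots\ge L_{k-1}$ be large. For each $j<k$, the smallest exact formulation of $\mathcal P_{L_0}\times\dots\times\mathcal P_{L_{k-1}}$ with $j$ integer variables has size $2^{L_j}$, up to a factor polynomial in $L_0$. This holds for linear and for semidefinite formulations. Within this accuracy, every nonincreasing trade-off between size and number of integer variables occurs (Corollary 7.3).

Programs with a fixed number of integer variables are solvable in polynomial time by Lenstra's algorithm [13]. Hildebrand, Oertel and Weismantel [8] show that one integer variable can create exponentially many facets, and they leave open whether an extended formulation helps in their example. Lower bounds on the number of integer variables needed for matchings, cuts, stable sets and knapsacks appear in [9], [4] and [21].

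The closest result is that of Cevallos, Weltge and Zenklusen [4]. They eliminate $k$ integer variables from a linear formulation at the price of a factor $(1+k/\delta)^{O(k)}$ in size and an error of $\delta$ times the range of the objective. For maximization over down-closed sets this is a $(1+\delta)$-approximation. By (a), there is no such theorem for minimization over general polytopes, even for $k=1$ and even with semidefinite constraints. We know of no published superpolynomial lower bound, exact or approximate, for the hull of a small linear system with a bounded number of integer variables.

Exponential lower bounds for a polytope over which one can optimize efficiently are due to Rothvoss [20] in the linear case and to [16] in the semidefinite case. Both concern matchings, whose small linear formulations need almost linearly many integer variables [4]. Our proof passes from degree bounds to size bounds, as do Lee, Raghavendra and Steurer [12], Kothari, Meka and Raghavendra [11], and Kothari and Lin [10]. We need a version of this step without noise and with an error far below the reciprocal of the size, and we prove it directly. The idea of a linear derivation that inherently needs exponentially large multipliers was suggested by [5].

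Section 2 defines the polytopes and the cost functions. In Section 3 we transform a small semidefinite formulation into squares of functions that essentially have low degree. Section 4 constructs a fictitious solution of cost zero that is almost nonnegative on such squares. The decomposition of Section 5 lets us repair the remaining defect with a tiny amount of solutions that have a smaller value of $y$. These tools are combined in Section 6. Section 7 extends the result to several integer variables.

We use the following notation.

We set $[m]:=\{1,\dots,m\}$ and $(t)_a:=t(t-1)\cdots(t-a+1)$. The indicator of a statement $E$ is $[E]$. The *density* of a subset of a finite set is its relative cardinality, and expectations over finite sets are uniform. By $\mathbb S^r_+$ we denote the positive semidefinite matrices of order $r$. The Frobenius norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_{op}$. Throughout, $L$ is an integer larger than a suitable absolute constant.

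A convex set $Q$ has *size* at most $r$, where $r\ge1$, if it is a projection of a set $\{u: Eu=e,\ M(u)\in\mathbb S^r_+\}$ with $M$ affine. A linear system with $r$ inequalities is a special case. For $Q\subseteq\mathbb R^d\times\mathbb R^k$ we put

$$Q_I:=\{v\in\mathbb R^d:(v,\zeta)\in Q\text{ for some }\zeta\in\mathbb Z^k\}.$$

We call $Q$ a *relaxation with $k$ integer variables* of a polytope $\mathcal P\subseteq\mathbb R^d_+$ if $Q_I$ contains all vertices of $\mathcal P$. Its *gap* is at most $\rho$ if $\inf_{Q_I}\gamma^Tv\ge\rho^{-1}\min_{\mathcal P}\gamma^Tv$ for all $\gamma\ge0$. An *exact formulation* is a set $Q$ with $\operatorname{conv}Q_I=\mathcal P$. It is a relaxation with gap $1$.

## 2 The polytopes

In this section we define $\mathcal R_L$ and a family of cost functions whose minimum over $\mathcal P_L$ is $1$. We set

$$n:=L^5,\qquad T:=2L^7,\qquad N:=T^5 .$$

**Packings.** Let $\mathcal V$ be a set of *points*, divided into *sorts* $0,\dots,T$. Sort $T$ has $N$ points, and every other sort has $3N$ points. A point of sort $i$ has *weight* $(-2)^i$. The total weight is

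$$3N\sum_{i<T}(-2)^i+N(-2)^T=N .$$

For $i\in[T]$, a *triple of type* $i$ is an ordered triple consisting of two distinct points of sort $i-1$ followed by one point of sort $i$. Every triple has weight zero. A *block* is a triple or a single point, and a *packing* is a partition of $\mathcal V$ into blocks.

A *label* of a point is a block that contains it. For a point of sort $T$, the label "single" comes in $n$ *colours*. Each point has at most $28N^2$ labels. Let $s=2^b$ be the least power of two with $s\ge28N^2$, and let $\Sigma:=\{\pm1\}^b$. For each point we fix a map from $\Sigma$ onto its labels, and for each label we designate one symbol that is mapped to it. Finally, put

$$\Delta:=3Ns,\qquad \lambda:=2|\mathcal V|s(100\Delta)^2,\qquad m:=|\mathcal V|^2\lambda^2 .$$

All these numbers are polynomial in $L$.

**Keys.** A *key* is a vector $\kappa\in\mathcal K:=\{0,\dots,2^L-1\}^n$. We write $\kappa_g=\sum_{l=0}^{L-1}2^l\kappa_{g,l}$ in binary and set $y(\kappa):=\sum_g\kappa_g$. Let $\mathrm{Low}(u,l)$ be the set of nonnegative integers $u'<u$ such that the highest bit in which $u'$ and $u$ differ is bit $l$. This set is empty if bit $l$ of $u$ is $0$. For a key $\tau$ and *levels* $\ell\in\{0,\dots,L-1\}^n$ define

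$$\mathrm{Box}(\tau,\ell):=\prod_{g=1}^n\big(\{\tau_g\}\cup\mathrm{Low}(\tau_g,\ell_g)\big).$$

**Definition 2.1.** There are two kinds of *cells*. Each pair $(p,j)\in\mathcal V\times[m]$ is a cell with values in $\Sigma$. Each bit position $(g,l)$ of a key is a cell with values in $\{0,1\}$. The polytope $\mathcal R_L$ has a variable $w_C(\alpha)$ for every cell $C$ and value $\alpha$. It has a variable $w_{CC'}(\alpha,\alpha')=w_{C'C}(\alpha',\alpha)$ for any two distinct cells and their values, and one more variable $y$. All variables are nonnegative, and

$$\sum_\alpha w_C(\alpha)=1,\qquad \sum_{\alpha'}w_{CC'}(\alpha,\alpha')=w_C(\alpha),\qquad y=\sum_{g=1}^n\sum_{l=0}^{L-1}2^l\,w_{(g,l)}(1).$$

We set $\mathcal P_L:=\operatorname{conv}\{(w,y)\in\mathcal R_L:y\in\mathbb Z\}$.

An *assignment* is a pair $(x,\kappa)\in\Sigma^{\mathcal V\times[m]}\times\mathcal K$. It gives a value to every cell. We identify it with the corresponding point of $\mathcal R_L$, in which $w$ is a 0/1 vector and $y=y(\kappa)$. Assignments are vertices of $\mathcal P_L$.

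A function of the values of at most two cells has an expected value under $w$. In this way every sum of such functions becomes an affine function on $\mathcal R_L$. An inequality is valid for $\mathcal R_L$ if it is a sum of inequalities each of which involves at most two cells and holds for all their values.

**Cost functions.** A *selection* is a vector $\pi\in[m]^{\mathcal V}$. It reads from $x$ the symbols $x[\pi]:=(x_{p,\pi_p})_{p\in\mathcal V}$, and thus one label for every point.

Let $a=(\pi,\tau,\ell)$ consist of a selection, a key and levels. Let $S_i$ be the number of points of sort $i$ that are labelled single, and put $e_g:=[\kappa_{g,\ell_g}<\tau_{g,\ell_g}]$. Consider the following rules, each of which involves at most two cells.

(R1) For a triple $\beta$ and points $p,p'\in\beta$: if $p$ has label $\beta$, then so has $p'$.

(R2) For a point $p$ of one of the sorts $1,\dots,T-2$: $p$ is not single.

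(R3) For a bit position $(g,l)$: if $\kappa_{g,l}\ne\tau_{g,l}$, then $l\le\ell_g$ and $e_g=1$.

(R4) For a point $p$ of sort $T$ and $g\in[n]$: if $p$ is single with colour $g$, then $e_g=1$.

Let $W$ be the number of violated rules, and define

$$\gamma_a:=2^{T+L+1}\,W+\big(y(\tau)-y\big)+S_0/N .$$

On an assignment, $\gamma_a$ depends only on $z=x[\pi]$ and $\kappa$, and we write $\gamma_a(z,\kappa)$. As there are $L^{O(1)}$ rules, $\gamma_a\le2^{T+2L}$. If $\kappa\in\mathrm{Box}(\tau,\ell)$, then all rules (R3) hold, and $e_g=1$ exactly when $\kappa_g\ne\tau_g$.

**Example 2.2.** We illustrate the two ingredients with small parameters. For $L=3$, $n=2$, $\tau=(5,6)$ and $\ell=(2,1)$ the box is $\{0,1,2,3,5\}\times\{4,5,6\}$. On this box $y\le11$, with equality only at $\tau$.

For $T=N=4$ the weights are $1,-2,4,-8,16$. A packing that obeys (R2) satisfies

$$S_0-8S_3+16S_4=4 .$$

At the key $\tau$, rule (R4) forces $S_4=0$ and hence $S_0\ge4$. ■

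**Lemma 2.3.** For every $a=(\pi,\tau,\ell)$ we have $\gamma_a\ge0$ on $\mathcal R_L$ and $\gamma_a\ge1$ on $\mathcal P_L$. There is a vector $z^0\in\Sigma^{\mathcal V}$ with $\gamma_a(z^0,\tau)=1$.

**Proof.** We first show that the following inequalities are valid for $\mathcal R_L$:

$$\sum_ge_g+y-y(\tau)\le2^LW,\qquad S_T\le N\sum_ge_g+W,\qquad N\le S_0+2^TS_T+2^TW.\tag{1}$$

Let $W_{g,l}$ indicate a violation of (R3) at $(g,l)$. The difference $\kappa_{g,l}-\tau_{g,l}$ is at most $W_{g,l}$ for $l>\ell_g$, at most $W_{g,l}-e_g$ for $l=\ell_g$, and at most $W_{g,l}+e_g$ for $l<\ell_g$. Multiplying by $2^l$ and adding gives the first inequality. The second one is the sum of the inequalities that express (R4).

For the third, split the total weight $N$ according to the labels. Since $T$ is even, points of sort $T-1$ have negative weight. So the single points contribute at most $S_0+2^TS_T$, plus $2^T$ for each violation of (R2). A triple $\beta=(p,p',p'')$ of type $i$ contributes

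$$(-2)^{i-1}\big([p\text{ has }\beta]-[p''\text{ has }\beta]\big)+(-2)^{i-1}\big([p'\text{ has }\beta]-[p''\text{ has }\beta]\big).$$

Each of these two terms is at most $2^T$ times the number of violations of (R1) for $\beta$ and the two points in it. This proves (1).

The first inequality shows that $\gamma_a\ge0$ on $\mathcal R_L$. If $y\le y(\tau)-1$, then clearly $\gamma_a\ge1$. If $y\ge y(\tau)$, then (1) yields

$$\big(y-y(\tau)\big)+1-S_0/N\le\big(y-y(\tau)\big)+2^T\Big(\sum_ge_g+2W\Big)\le2^T(2^L+2)W,$$

and again $\gamma_a\ge1$.

Finally, let $z^0$ describe a packing with $N$ triples of every type. It has $S_0=N$ and no other single points, so $\gamma_a(z^0,\tau)=1$. ■

By the Farkas lemma, $\gamma_a$ agrees on $\mathcal R_L$ with a linear function that has nonnegative coefficients, plus a nonnegative constant. The constant can be absorbed by means of an equation $\sum_\alpha w_C(\alpha)=1$. From now on $\gamma_a$ denotes such a nonnegative linear function on the whole space.

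## 3 A transformation

In this section we show that a positive semidefinite matrix that depends on $x$ becomes, after a random selection, the square of a function whose terms of high degree are very small.

A *character* of $\Sigma^{\mathcal V}$ is a product $\chi$ of some of the $\pm1$ coordinates. Its *degree* $|\chi|$ is the number of points on whose symbols it depends. Every matrix valued function on $\Sigma^{\mathcal V}$ has a unique expansion $F=\sum_\chi F_\chi\chi$. Its degree is the largest $|\chi|$ with $F_\chi\ne0$.

Let $\chi_1=1,\chi_2,\dots,\chi_s$ be the characters of $\Sigma$, and for $z\in\Sigma$ put

$$\psi(z):=\big(1,\lambda^{-1/2}\chi_2(z),\dots,\lambda^{-1/2}\chi_s(z)\big)^T.$$

We begin with a single point. The entropy estimate in the proof is the one used for random access codes [15].

**Lemma 3.1.** Let $H:\Sigma^m\to\mathbb S^d_+$ satisfy $\operatorname{tr}H\le U$, and let $h:=\mathbb E\operatorname{tr}H$. There are matrices $G_1,\dots,G_m\in\mathbb S^{sd}_+$ such that

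$$\mathbb E[H(x)\mid x_j=z]=(\psi(z)\otimes I)^TG_j(\psi(z)\otimes I)\qquad\text{for all }j\in[m],\ z\in\Sigma,$$

$$\operatorname{tr}G_j\le\lambda h,\qquad \frac1m\sum_j\operatorname{tr}G_j\le h+\frac\lambda m\big(1+h\ln(dU)\big).$$

**Proof.** We may assume $h>0$. Put $H_j(z):=\mathbb E[H\mid x_j=z]$ and $\bar H:=\mathbb EH$. Expand $H_j(z)^{1/2}=\sum_{c=1}^sR_c\chi_c(z)$, and set

$$J:=[R_1,\sqrt\lambda R_2,\dots,\sqrt\lambda R_s],\qquad G_j:=J^TJ.$$

Then $J(\psi(z)\otimes I)=H_j(z)^{1/2}$, which gives the identity. By Parseval's formula, $\sum_c\|R_c\|^2=h$. Hence $\operatorname{tr}G_j\le\lambda h$, and also

$$\operatorname{tr}G_j\le h+\lambda\sum_{c\ge2}\|R_c\|^2\le h+\lambda\,\mathbb E_z\big\|H_j(z)^{1/2}-\bar H^{1/2}\big\|^2 .$$

Let $D(A,B):=\operatorname{tr}A(\ln A-\ln B)$ be the relative entropy. We have

$$\|A^{1/2}-B^{1/2}\|^2\le D(A,B)-\operatorname{tr}A+\operatorname{tr}B .$$

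To see this, apply the inequality $(\sqrt\alpha-\sqrt\beta)^2\le\alpha\ln(\alpha/\beta)-\alpha+\beta$ to all pairs of eigenvalues of $A$ and $B$, weighted by the squared inner products of the eigenvectors. It follows that $\operatorname{tr}G_j\le h+\lambda\,\mathbb E_zD(H_j(z),\bar H)$.

Put $H_{\le j}:=\mathbb E[H\mid x_1,\dots,x_j]$ and $\varphi(A):=\operatorname{tr}A\ln A$. The function $D$ is jointly convex [14]. Averaging over $x_1,\dots,x_{j-1}$ therefore gives

$$\mathbb E_zD(H_j(z),\bar H)\le\mathbb E\,D(H_{\le j},H_{\le j-1})=\mathbb E\varphi(H_{\le j})-\mathbb E\varphi(H_{\le j-1}).$$

The sum of the right hand sides over $j$ equals

$$\mathbb E\varphi(H)-\varphi(\bar H)\le h\ln U-h\ln(h/d)\le1+h\ln(dU).\qquad■$$

The identity in Lemma 3.1 is linear in $G_j$. It survives any later averaging, and this allows us to iterate.

**Lemma 3.2.** Let $B:\Sigma^{\mathcal V\times[m]}\to\mathbb S^d_+$ satisfy $d\le2^{L+1}$, $\operatorname{tr}B\le2^{L+1}$ and $\mathbb E\operatorname{tr}B\le1$. For every selection $\pi$ there is a matrix valued function $F^\pi$ on $\Sigma^{\mathcal V}$ such that

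$$F^\pi(z)^TF^\pi(z)=\mathbb E\big[B(x)\mid x[\pi]=z\big]\qquad\text{and}\qquad \mathbb E_\pi\sum_\chi\lambda^{|\chi|}\|F^\pi_\chi\|^2\le2 .$$

**Proof.** Number the points $1,\dots,|\mathcal V|$, and write $x_p\in\Sigma^m$ for the cells of point $p$. Put $\Psi_p(z):=\psi(z_p)\otimes\dots\otimes\psi(z_1)\otimes I$. We construct matrices $G^p\in\mathbb S_+^{s^pd}$, depending on $\pi_1,\dots,\pi_p$ and on $x_{p+1},\dots,x_{|\mathcal V|}$, such that

$$\mathbb E\big[B\mid x_{1,\pi_1}=z_1,\dots,x_{p,\pi_p}=z_p,\ x_{p+1},\dots,x_{|\mathcal V|}\big]=\Psi_p(z)^TG^p\Psi_p(z).$$

Start with $G^0:=B$. To obtain $G^p$, fix all arguments of $G^{p-1}$ other than $x_p$. Apply Lemma 3.1 to the resulting function of $x_p$, and take the matrix with index $\pi_p$. The displayed identity is preserved, and $\operatorname{tr}G^p\le2^{L+1}\lambda^p$.

Let $h_p$ be the average of $\operatorname{tr}G^p$ over all its arguments, so that $h_0\le1$. If $h_{p-1}\le2$, then Lemma 3.1 gives

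$$h_p-h_{p-1}\le\frac\lambda m\Big(1+4(L+1)+2|\mathcal V|\ln(s\lambda)\Big)\le\frac{\lambda^2|\mathcal V|}m=\frac1{|\mathcal V|}.$$

Hence $h_{|\mathcal V|}\le2$. Now let $G:=G^{|\mathcal V|}$ and $F^\pi(z):=G^{1/2}\Psi_{|\mathcal V|}(z)$. The matrices $\lambda^{|\chi|/2}F^\pi_\chi$ are the column blocks of $G^{1/2}$. So the weighted sum in the statement equals $\operatorname{tr}G$. ■

## 4 Packings with fractional numbers of triples

A solution of cost zero at the key $\tau$ would be a packing whose single points all have sort $T-1$. By the weight equation, their number would be $-\varepsilon$, where

$$\varepsilon:=N2^{1-T}.$$

In this section we show that squares of low degree can hardly distinguish this from a real packing. Evaluating probabilities at a fractional count goes back to Grigoriev [7]. The use of symmetry follows [19] and [18].

**Lemma 4.1.** There are linear functionals $\sigma,\nu_1,\dots,\nu_n$ on the real functions on $\Sigma^{\mathcal V}$, and a positive semidefinite quadratic form $\Phi$ on the functions of degree at most $T$, with the following properties.

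(i) Each of the functionals $\mu$ satisfies $\mu(1)=1$ and $|\mu(\chi)|\le\Delta^{|\chi|}$ for all characters $\chi$.

(ii) Let $a=(\pi,\tau,\ell)$, and let $h$ have degree at most $T$. Then $\sigma(\gamma_a(\cdot,\tau)h^2)=0$. If $\kappa\in\mathrm{Box}(\tau,\ell)$ and $\kappa_g\ne\tau_g$, then

$$\nu_g\big(\gamma_a(\cdot,\kappa)h^2\big)=\big(y(\tau)-y(\kappa)\big)\nu_g(h^2).$$

(iii) For all $h$ of degree at most $T$ and all $g$,

$$-\sigma(h^2)\le N^22^{-T}\,\Phi(h)\qquad\text{and}\qquad\Phi(h)\le\nu_g(h^2).$$

**Proof.** For $X\in\{0,\dots,N\}^T$ choose a uniformly random packing with $X_i$ triples of type $i$. Its numbers of single points are

$$S_0=3N-2X_1,\qquad S_i=3N-X_i-2X_{i+1}\quad(0<i<T),\qquad S_T=N-X_T .$$

Let $\omega$ be a set of disjoint blocks with $a_i$ triples of type $i$ and $b_i$ single points of sort $i$. The random packing is the image of a fixed one under a random permutation that preserves sorts. Therefore it contains $\omega$ with probability

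$$P_\omega(X)=c_\omega\prod_{i=1}^T(X_i)_{a_i}\prod_{i=0}^T(S_i)_{b_i},\tag{2}$$

where $0<c_\omega\le1$ does not depend on $X$.

Give all single points of sort $T$ the colour $g$, and encode the packing by designated symbols. Let $\mu_{X,g}$ denote the resulting expectation. A function $f$ of degree at most $2T+2$ is a linear combination of *cylinders*, that is, indicators that prescribe the symbols of at most $2T+2$ points. The expectation of a cylinder is zero or of the form (2). Hence $\mu_{X,g}(f)$ is a polynomial in $X$ of degree at most $2T+2\le N$. This defines $\mu_{\xi,g}(f)$ for all $\xi\in\mathbb R^T$. From now on we set $\mu_{\xi,g}$ to zero on characters of degree above $2T+2$.

For $E\ge0$ define $\xi(E)\in\mathbb R^T$ by

$$\xi_i(E):=N\big(1-(-\tfrac12)^i\big)\quad(i<T),\qquad\xi_T(E):=N-E .$$

At this vector

$$S_0=\dots=S_{T-2}=0,\qquad S_{T-1}=2E-\varepsilon,\qquad S_T=E .$$

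Put $E_j:=2Tj^2$ for $j\in[T+1]$, and define

$$\sigma:=\mu_{\xi(0),g},\qquad\nu_g:=\frac1{T+1}\sum_{j=1}^{T+1}\mu_{\xi(E_j),g}.$$

The functional $\sigma$ vanishes on every cylinder that requires a single point of sort $T$, because $S_T=0$ at $\xi(0)$. In particular, $\sigma$ does not depend on $g$.

*(i)* At the vectors just used, every linear factor in the polynomial (2) of a cylinder has absolute value at most $3N$. A character of degree $d\le2T+2$ is a signed sum of $s^d$ cylinders, and each of them has at most $d$ such factors.

*(ii)* The rules (R1) hold for all packings, and the rules (R3) hold on the box. So on packings, $\gamma_a(\cdot,\tau)$ is a linear combination of indicators $[p\text{ is single}]$, where $p$ has a sort $i\ne T-1$. By (2), the expectation of such an indicator times $h^2$ is divisible by $S_i$. It therefore vanishes at $\xi(0)$.

If $\kappa$ is in the box and $\kappa_g\ne\tau_g$, then (R4) also holds for packings of colour $g$. The same argument then applies to $\gamma_a(\cdot,\kappa)-y(\tau)+y(\kappa)$, with sorts $i\le T-2$ and the vectors $\xi(E_j)$.

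*(iii)* Fix $g$. We first show that the two quadratic forms

$$\nu_g(h^2)\qquad\text{and}\qquad\sigma(h^2)+N^22^{-T}\nu_g(h^2)\tag{3}$$

are positive semidefinite. They depend only on the values of $h$ on packings. So we may regard them as forms on the space $V$ of functions on packings that is spanned by products of at most $T$ block indicators. The group of permutations that preserve sorts acts orthogonally on $V$ and leaves both forms invariant.

Choose a set $\mathcal I$ with $2T$ points of each sort. Let $V'$ consist of the functions in $V$ that are invariant under all permutations fixing $\mathcal I$ pointwise. A product of at most $T$ block indicators can be moved into $\mathcal I$, so the images of $V'$ under the group span $V$.

It suffices to test (3) on $V'$. Indeed, the sum $V_-$ of the negative eigenspaces of an invariant form is an invariant subspace. If $V_-\ne0$, then some element of $V'$ has a nonzero orthogonal projection onto $V_-$, and this projection again lies in $V'$.

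Let $h\in V'$. The *view* $\omega$ of a packing is the set of its blocks that meet $\mathcal I$. It has $a_i\le4T$ and $b_i\le2T$. Two packings with the same view and the same $X$ differ by a permutation that fixes $\mathcal I$ pointwise. So $h$ takes the same value $h_\omega(X)$ on them. This value is also the conditional expectation of $h$ given $\omega$. By (2), applied to the points not covered by $\omega$, it is a polynomial in $X$ of degree at most $T$. We obtain

$$\mu_{X,g}(h^2)=\sum_\omega P_\omega(X)\,h_\omega(X)^2.\tag{4}$$

Both sides have degree at most $10T\le N$ in each variable, so (4) holds on all of $\mathbb R^T$.

At $\xi(E_j)$, every $X_i$ is at least $N/2$. Every $S_i$ is a nonnegative integer or is at least $2T$. Thus all $P_\omega(\xi(E_j))$ are nonnegative, and $\nu_g(h^2)\ge0$.

At $\xi(0)$, the number $P_\omega$ can be negative only if $b:=b_{T-1}\ge1$ and all other $b_i$ vanish. We have $|(-\varepsilon)_b|\le\varepsilon\,b!$ and $(2E_j-\varepsilon)_b\ge b!$. Moreover, $(N)_{a_T}\le2(N-E_j)_{a_T}$, because $a_TE_j=O(T^4)$ and $N=T^5$. For such a view it follows that

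$$|P_\omega(\xi(0))|\le2\varepsilon\,P_\omega(\xi(E_j))\qquad\text{for all }j.$$

Next, $h_\omega(\xi(E))$ is a polynomial in $E$ of degree at most $T$. We interpolate it at the nodes $E_j$, which are spaced like squares as in [22]. With $K:=T+1$, the Lagrange coefficient of node $j$ at $E=0$ has absolute value

$$\prod_{i\in[K],\,i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(K!)^2}{(K-j)!\,(K+j)!}\le2 .$$

Hence $h_\omega(\xi(0))^2\le4K\sum_jh_\omega(\xi(E_j))^2$. Together with (4) this gives $\sigma(h^2)\ge-8K^2\varepsilon\,\nu_g(h^2)$. Since $8K^2\varepsilon\le N^22^{-T}$, both forms in (3) are positive semidefinite.

It remains to find one form $\Phi$ that serves all colours. We return to the functions of degree at most $T$ on $\Sigma^{\mathcal V}$. Let $V_0$ consist of those $h_0$ with $\sigma(h_0h)=0$ for all such $h$, and put

$$\Phi_g(h):=\min_{h_0\in V_0}\nu_g\big((h+h_0)^2\big).$$

This is a positive semidefinite quadratic form with $\Phi_g(h)\le\nu_g(h^2)$. As $\sigma((h+h_0)^2)=\sigma(h^2)$, the second form in (3) shows that $-\sigma(h^2)\le N^22^{-T}\Phi_g(h)$.

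Let $h'$ arise from $h$ by exchanging the designated symbols of the colours $g$ and $g'$ at all points of sort $T$. Then $\nu_g(h^2)=\nu_{g'}(h'^2)$. The difference $h-h'$ is a combination of cylinders that require a single point of sort $T$, so it lies in $V_0$. The exchange therefore maps every coset of $V_0$ onto itself. Hence $\Phi_g=\Phi_{g'}$, and we take $\Phi$ to be this common form. ■

**Example 2.2 continued.** For $T=N=4$ we get $\xi(0)=(6,3,4.5,4)$. Here $S_3=-\tfrac12$, and all other $S_i$ vanish. Each additional pair of sorts divides this defect by four. ■

## 5 Decomposition along boxes

The defect of $\sigma$ occurs at the key $\tau$, whereas the functionals $\nu_g$ are cheap only at the other keys of the box. The next lemma connects the two. It says that a small matrix attached to $\tau$ is usually almost a combination of the matrices attached to the rest of the box. The count of exceptional keys in the proof is a dimension bound for decoding, of the kind used in [15].

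**Lemma 5.1.** Let $U:\mathcal K\to\mathbb R^{d\times d}$ satisfy $\|U(\kappa)\|\le1$ for all $\kappa$. Let $\mathcal G\subseteq\mathcal K$ have density greater than $3dn2^{-L}$. Then there are a key $\tau\in\mathcal G$, levels $\ell$ and matrices $Z_\kappa$ such that

$$\Big\|U(\tau)-\sum_{\kappa\in\mathrm{Box}(\tau,\ell)\setminus\{\tau\}}U(\kappa)Z_\kappa\Big\|\le2^{-4L},\qquad\sum_\kappa\|Z_\kappa\|_{op}\le2^{7nL}.$$

**Proof.** The hypothesis implies $d\le2^L$. We define functions $U_0=U,U_1,\dots,U_n$ on $\mathcal K$, where $U_g$ depends on $\ell_1,\dots,\ell_g$.

In step $g$ we treat separately each *line*, that is, each set of $2^L$ keys that differ only in coordinate $g$. Write $U_{g-1}(u)$ for the matrix at the key of the line with $\kappa_g=u$. For a level $l$, the numbers that agree with $u$ in all bits above $l$ form an interval of length $2^{l+1}$. Let $J$ be obtained by placing side by side the matrices $U_{g-1}(u')$ for $u'$ in the lower half of this interval. Let $\Pi_{u,l}$ be the orthogonal projection onto the span of the left singular vectors of $J$ with singular value greater than $2^{-5L}$. Set

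$$U_g(u):=\begin{cases}(I-\Pi_{u,\ell_g})\,U_{g-1}(u),&\text{if bit }\ell_g\text{ of }u\text{ is }1;\\ U_{g-1}(u),&\text{otherwise.}\end{cases}$$

The norms do not increase. In the first case the lower half is $\mathrm{Low}(u,\ell_g)$, and the subtracted matrix is $JZ$ for some $Z$ with $\|Z\|_{op}\le2^{5L}$. By induction on $g$,

$$U_g(\tau)=U(\tau)-\sum_\kappa U(\kappa)Z_\kappa,\qquad1+\sum_\kappa\|Z_\kappa\|_{op}\le(1+2^{6L})^g,$$

where $\kappa$ runs over the keys in $\mathrm{Box}(\tau,\ell)\setminus\{\tau\}$ that agree with $\tau$ beyond coordinate $g$. It remains to make $\|U_n(\tau)\|\le2^{-4L}$.

Call $u$ *large* in step $g$ if $\|U_{g-1}(u)\|>2^{-4L}$. Call it *exceptional* if, in addition,

$$\|\Pi_{u,l}U_{g-1}(u)\|<\frac{\|U_{g-1}(u)\|}{4L}\qquad\text{for all }l\text{ such that bit }l\text{ of }u\text{ is }1 .$$

We claim that a line contains at most $2d$ exceptional keys. Put $P_{u,l}:=\Pi_{u,l}$ if bit $l$ of $u$ is $0$, and $P_{u,l}:=I-\Pi_{u,l}$ otherwise. Let $D_u:=P_{u,0}P_{u,1}\cdots P_{u,L-1}$. The projection $\Pi_{u,l}$ depends only on the bits of $u$ above $l$. Summing over the bits, starting with the lowest, gives $\sum_uD_u^TD_u=I$. Hence $\sum_u\|D_u\|^2=d$.

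If $u$ is exceptional, then $\|(I-P_{u,l})U_{g-1}(u)\|\le\|U_{g-1}(u)\|/(4L)$ for every $l$. For a bit $1$ this is the definition. For a bit $0$ the matrix $U_{g-1}(u)$ is part of $J$, so the left hand side is at most $\sqrt d\,2^{-5L}\le2^{-4L}/(4L)$. Since

$$I-D_u=\sum_lP_{u,0}\cdots P_{u,l-1}(I-P_{u,l}),$$

we get $\|D_uU_{g-1}(u)\|\ge\frac34\|U_{g-1}(u)\|$. Therefore $\|D_u\|\ge\frac34$, and the claim follows.

Now choose $\tau\in\mathcal K$ and $\ell$ uniformly and independently. The probability that $\tau$ is exceptional in some step is at most $2dn2^{-L}$. Let $\Xi_g:=\|U_g(\tau)\|^2$ if $\tau$ is large and not exceptional in all steps $1,\dots,g$, and let $\Xi_g:=0$ otherwise.

The status of $\tau$ in step $g$ does not depend on $\ell_g$. If $\tau$ is large and not exceptional, then at least one of the $L$ values of $\ell_g$ multiplies the squared norm by at most $1-1/(16L^2)$. Thus

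$$\mathbb E\,\Xi_n\le\Big(1-\frac1{16L^3}\Big)^n\le e^{-L^2/16}.$$

If $\|U_n(\tau)\|>2^{-4L}$, then $\tau$ is exceptional in some step or $\Xi_n>2^{-8L}$. This has probability at most

$$2dn2^{-L}+2^{8L}e^{-L^2/16}\le3dn2^{-L},$$

which is less than the probability that $\tau\in\mathcal G$. ■

## 6 The lower bound for one integer variable

We prove the bound for relaxations that contain only a part of the assignments. This form is needed in Section 7.

**Theorem 6.1.** Let $Y$ be a set of assignments of density $\delta$. Let $Q\supseteq Y$ be a convex set of size $r\le\delta2^L/L^6$. Then there are a cost function $\gamma_a$ and an assignment $v\in Y$ such that

$$\gamma_a(v)=1\qquad\text{and}\qquad\inf_Q\gamma_a<4^{-L}.$$

**Proof.** Put $\theta:=4^{-L}$. Suppose, for a contradiction, that $\gamma_a\ge\theta$ on $Q$ whenever $\gamma_a$ takes the value $1$ on $Y$. Note that $\delta\ge2^{-L}$ and $r+1\le2^L$.

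*Step 1: a factorization.* We use the standard consequence of conic duality [6], rescaled in the spirit of [3]. Write $Q$ as a projection of $\{u:Eu=e,\ M(u)\in\mathbb S^r_+\}$. After passing to the smallest face of the cone that contains all feasible matrices, the system is strictly feasible. Every affine function that is nonnegative on the feasible set then equals $\langle A,M(u)\oplus1\rangle$ on it, for some positive semidefinite $A$. For each $v\in Y$ choose a feasible $u$ that projects to $v$, and put $B(v):=M(u)\oplus1$.

Restrict these matrices to the span of their ranges. Let $\bar B$ maximize the determinant on their convex hull, and change the basis so that $\bar B=I$. The optimality of $\bar B$ gives $\operatorname{tr}B(v)\le r+1$. Also, $\operatorname{tr}A=\langle A,\bar B\rangle$ is at most the maximum of the affine function on $Y$. Now divide $B$ by $r+1$, and set $B:=0$ on all assignments outside $Y$.

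We obtain a function $B$ with values in $\mathbb S^{d}_+$, where $d\le r+1$ and $\operatorname{tr}B\le1$. For every $a$ with $\gamma_a\ge\theta$ on $Q$ there is a matrix $A_a\in\mathbb S^d_+$ such that

$$(\gamma_a(v)-\theta)\,[v\in Y]=\langle A_a,B(v)\rangle\quad\text{for all assignments }v,\qquad\operatorname{tr}A_a\le2^{T+3L}.\tag{5}$$

*Step 2: the selection.* For a key $\kappa$ let $\delta_\kappa$ be the density of $\{x:(x,\kappa)\in Y\}$. The keys with $\delta_\kappa\ge\delta/2$ have density at least $\delta/2$. For each of them we apply Lemma 3.2 to the function

$$x\mapsto\frac1{2\delta_\kappa}\Big(B(x,\kappa)\oplus[(x,\kappa)\in Y]\Big).$$

For at least half of the selections, the weighted sum in that lemma is at most $4$. So there is one selection $\pi$ for which this holds on a set $\mathcal G$ of keys of density at least $\delta/4$. We fix this $\pi$.

For $\kappa\in\mathcal G$, multiply the function provided by the lemma by $\sqrt2$ and split off its last column. This gives a matrix valued function $F_\kappa$ and a vector valued function $f_\kappa$ with

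$$F_\kappa(z)^TF_\kappa(z)=\frac{\mathbb E[B(x,\kappa)\mid x[\pi]=z]}{\delta_\kappa},\qquad\|f_\kappa(z)\|^2=\frac{\Pr[(x,\kappa)\in Y\mid x[\pi]=z]}{\delta_\kappa}.\tag{6}$$

If $F$ is either of these two functions, then $\mathbb E\|F\|^2\le1$ and $\sum_\chi\lambda^{|\chi|}\|F_\chi\|^2\le8$.

*Step 3: truncation.* Define

$$|F|_*:=\sum_\chi\Delta^{|\chi|}\|F_\chi\|.$$

This norm is submultiplicative for products and inner products, and it bounds $\|F(z)\|$ for all $z$. By Lemma 4.1 (i), $|\mu(f)|\le|f|_*$ for every real function $f$ and every $\mu\in\{\sigma,\nu_1,\dots,\nu_n\}$.

There are at most $(|\mathcal V|s)^j$ characters of degree $j$. For $F\in\{F_\kappa,f_\kappa\}$, the Cauchy–Schwarz inequality and the choice of $\lambda$ give

$$\sum_{\chi\ne1}(100\Delta)^{|\chi|}\|F_\chi\|\le\sqrt8\,\Big(\sum_{j\ge1}2^{-j}\Big)^{1/2}<3 .$$

Let $F^\flat$ be the part of $F$ of degree at most $T$. It follows that

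$$|F-\mathbb EF|_*\le0.03,\qquad|F^\flat|_*\le|F|_*\le2,\qquad|F-F^\flat|_*\le3\cdot100^{-T}.\tag{7}$$

Since $\mathbb E\|f_\kappa\|^2=1$, we have $0.97\le\|\mathbb Ef_\kappa\|\le1$. Therefore $f_\kappa$ has no zeros, and

$$\tfrac12\le\mu\big(\|f_\kappa^\flat\|^2\big)\le2\qquad\text{for }\mu\in\{\sigma,\nu_1,\dots,\nu_n\}.\tag{8}$$

*Step 4: the key and the levels.* For $\kappa\in\mathcal G$ define $C(\kappa)\in\mathbb S^d_+$ by

$$u^TC(\kappa)u:=\sum_i\Phi\big((F^\flat_\kappa u)_i\big),$$

where $i$ runs over the rows of $F_\kappa$. By Lemma 4.1 (iii), every $A\in\mathbb S^d_+$ and every $g$ satisfy

$$-\frac{2^T}{N^2}\,\sigma\big(\|F^\flat_\kappa A^{1/2}\|^2\big)\le\langle A,C(\kappa)\rangle\le\nu_g\big(\|F^\flat_\kappa A^{1/2}\|^2\big).\tag{9}$$

Taking $A=I$ and using (7), we see that $\operatorname{tr}C(\kappa)\le4$. Put $U(\kappa):=\frac12C(\kappa)^{1/2}$ on $\mathcal G$, and $U(\kappa):=0$ elsewhere. We have $3dn2^{-L}\le6\delta/L<\delta/4$. So Lemma 5.1 provides $\tau\in\mathcal G$, levels $\ell$ and matrices $Z_\kappa$.

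Let $a:=(\pi,\tau,\ell)$. As $f_\tau(z^0)\ne0$, the set $Y$ contains an assignment $(x,\tau)$ with $x[\pi]=z^0$. By Lemma 2.3 it has cost $1$. Our assumption gives $\gamma_a\ge\theta$ on $Q$, so (5) holds with some $A:=A_a$.

*Step 5: the contradiction.* By (5) and (6), for all $\kappa\in\mathcal G$ and all $z$,

$$\|F_\kappa(z)A^{1/2}\|^2=\big(\gamma_a(z,\kappa)-\theta\big)\|f_\kappa(z)\|^2 .$$

The indicator of a violated rule has norm $|\cdot|_*$ at most $(s\Delta)^2$. Hence $|\gamma_a(\cdot,\kappa)-\theta|_*\le2^{T+2L}$. By (7), truncating $F_\kappa$ and $f_\kappa$ changes each side by at most $12\cdot100^{-T}2^{T+3L}$ in this norm. For each of our functionals $\mu$ we conclude that

$$\mu\big(\|F^\flat_\kappa A^{1/2}\|^2\big)\le\mu\Big(\big(\gamma_a(\cdot,\kappa)-\theta\big)\|f^\flat_\kappa\|^2\Big)+2^{-T}.\tag{10}$$

First take $\kappa=\tau$ and $\mu=\sigma$. By Lemma 4.1 (ii) and (8), the right hand side of (10) is at most $-\theta/2+2^{-T}\le-\theta/4$. Then (9) gives $\langle A,C(\tau)\rangle\ge2^T\theta/(4N^2)$, that is,

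$$\|A^{1/2}U(\tau)\|\ge\frac{2^{T/2-L}}{4N}>2^{T/2-2L}.\tag{11}$$

Next let $\kappa\in\mathcal G$ be another key of $\mathrm{Box}(\tau,\ell)$. Choose $g$ with $\kappa_g\ne\tau_g$ and take $\mu=\nu_g$. By Lemma 4.1 (ii) and (8), the right hand side of (10) is at most $2n2^L+1\le4^L$. Then (9) gives $\|A^{1/2}U(\kappa)\|\le2^L$. This bound holds trivially for $\kappa\notin\mathcal G$.

The decomposition of Lemma 5.1 now yields

$$\|A^{1/2}U(\tau)\|\le2^L\cdot2^{7nL}+(\operatorname{tr}A)^{1/2}\,2^{-4L}\le2^{L+7L^6}+2^{T/2-5L/2}.$$

Since $T/2=L^7$, this is less than $2^{T/2-2L}$, contrary to (11). ■

**Theorem 6.2.** For every convex set $Q\supseteq\mathcal P_L$ of size at most $2^L/L^6$ there is a cost vector $\gamma\ge0$ with

$$\min_{\mathcal P_L}\gamma^Tv=1\qquad\text{and}\qquad\inf_Q\gamma^Tv<4^{-L}.$$

On the other hand, $\mathcal P_L$ has an exact linear formulation of size $2^LL^{O(1)}$ without integer variables.

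**Proof.** The first part follows from Theorem 6.1 with $\delta=1$ and Lemma 2.3. For the second part, $y$ takes at most $n2^L$ integer values on $\mathcal R_L$. Apply the formulation of [1] to the union of the corresponding slices. ■

## 7 Extensions

We now allow the relaxation to have integer variables of its own. They may have any range and need not be related to $y$. As in [9] and [4], we remove them one at a time by the flatness theorem.

We use that theorem in the following form (see [2, Section VII.8]). There are numbers $1\le\phi_1\le\phi_2\le\dots$, bounded by a polynomial in the index, such that every convex body in $\mathbb R^j$ without integer points has width at most $\phi_j$ in some nonzero integer direction.

**Lemma 7.1.** Let $k\ge1$, $0\le j\le k$, $1\le\rho\le2^L$ and $L_0,\dots,L_j\ge L$. Let $Q^1,\dots,Q^t$ be convex sets of size at most $r$ in the space of $\mathcal P_{L_0}\times\dots\times\mathcal P_{L_j}\times\mathbb R^j$. Assume that

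(i) every tuple of assignments lies in some $Q^i_I$;

(ii) every cost function $\gamma_a$ of every factor is at least $1/\rho$ on every $Q^i_I$.

Then

$$r>\frac{2^L}{t\,L^6\,(3\rho\phi_k)^j}.$$

**Proof.** We use induction on $j$. Note that $2^L/L^6$ increases with $L$. If $j=0$, some $Q^i$ contains a set of assignments of density at least $1/t$, and Theorem 6.1 gives the bound.

Let $j\ge1$. For every tuple of assignments fix an index $i$ and a vector $\zeta\in\mathbb Z^j$ that witness (i). For an assignment $v$ of the last factor, let $Z_i(v)$ be the finite set of vectors $\zeta$ that were chosen, with index $i$, for tuples ending in $v$. Call $Z_i(v)$ *thick* if it is nonempty and has width greater than $2\rho\phi_k$ in every nonzero integer direction. There are two cases.

*(a) For some $v$, no set $Z_i(v)$ is thick.* Then each $Z_i(v)$ is covered by at most $2\rho\phi_k+1\le3\rho\phi_k$ lattice hyperplanes. Intersect $Q^i$ with each of these hyperplanes, and fix the last factor to $v$. This does not increase the size. The integer points of a lattice hyperplane can be parametrized affinely by $\mathbb Z^{j-1}$. We obtain at most $3\rho\phi_kt$ sets that satisfy (i) and (ii) for the first $j$ factors, with $j-1$ integer variables. The induction hypothesis gives the bound.

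*(b) For every $v$, some set $Z_i(v)$ is thick.* Choose $i$ such that $Y:=\{v:Z_i(v)\text{ is thick}\}$ has density at least $1/t$. Let $Q$ be the projection of $Q^i$ onto the last factor. It contains $Y$.

Suppose that $\gamma_a$ is a cost function of the last factor with $\gamma_a(v)=1$ for some $v\in Y$. Let $q$ be any point of $Q^i$, and let $\zeta_q$ be its last $j$ coordinates. Put $\alpha:=1/(2\rho)$. By the flatness theorem, the body

$$(1-\alpha)\zeta_q+\alpha\operatorname{conv}Z_i(v)$$

contains an integer point. By convexity, $Q^i_I$ then contains a point of cost $(1-\alpha)\gamma_a(q)+\alpha$. By (ii) this cost is at least $2\alpha$. Hence $\gamma_a(q)\ge\alpha\ge4^{-L_j}$.

So the conclusion of Theorem 6.1 fails for $Y$ and $Q$. It follows that $r>2^{L_j}/(tL_j^6)$, which implies the bound. ■

**Theorem 7.2.** Let $k\ge1$, and let $\mathcal P$ be the product of $k+1$ copies of $\mathcal P_L$. Then $\mathcal P$ has an exact linear formulation of size $(k+1)L^{O(1)}$ with $k+1$ integer variables. Every relaxation of $\mathcal P$ with $k$ integer variables and gap at most $\rho$, where $1\le\rho\le2^L$, has size greater than

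$$\frac{2^L}{L^6\,(3\rho\phi_k)^k}.$$

In particular, if $L\ge k^2$ and the gap is at most $2^{L/(2k)}$, then the size exceeds $2^{L/3}$.

**Proof.** The product of $k+1$ copies of $\mathcal R_L$ is the required formulation. The lower bound is Lemma 7.1 with $j=k$ and $t=1$. Its hypotheses hold because tuples of assignments are vertices of $\mathcal P$, and because each $\gamma_a$ is a nonnegative cost function with minimum $1$. For the last statement note that $L^6(3\phi_k)^k=2^{O(\sqrt L\log L)}$ when $k\le\sqrt L$. ■

**Corollary 7.3.** Fix $k\ge1$, and let $L_0\ge\dots\ge L_{k-1}$ be larger than a suitable absolute constant. For every $j<k$, the least size of an exact formulation of $\mathcal P_{L_0}\times\dots\times\mathcal P_{L_{k-1}}$ with $j$ integer variables lies between

$$\frac{2^{L_j}}{L_j^6\,(3\phi_k)^j}\qquad\text{and}\qquad k\,2^{L_j}L_0^{O(1)}.$$

This holds both for linear and for semidefinite formulations.

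**Proof.** For the lower bound, project onto the first $j+1$ factors and apply Lemma 7.1 with $L=L_j$ and $\rho=t=1$. For the upper bound, keep the integer variables of the first $j$ factors. For the other factors use the linear formulation of Theorem 6.2. ■

The parameter $t$ in Lemma 7.1 also accounts for binary variables. Fixing $b$ additional binary variables in all possible ways produces $t=2^b$ sets. So these variables can reduce the bounds above by a factor of at most $2^b$. For instance, a relaxation of $\mathcal P_L$ of size $L^{O(1)}$ and gap at most $2^L$ whose integer variables are all binary needs at least $L-O(\log L)$ of them.

The construction has its limits. The exponent in the size $L^{O(1)}$ of $\mathcal R_L$ is large, and we have not tried to reduce it. The functions $\gamma_a$ have an exponentially large range compared with their minimum, which is why our results are compatible with the approximation theorem of [4]. Finally, we do not know whether a 0/1 polytope can have a polynomial size formulation with a bounded number of integer variables but none without them.

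## References

[1] E. Balas, "Disjunctive programming: properties of the convex hull of feasible points", *Discrete Applied Mathematics* 89, 3 - 44 (1998).

[2] A. Barvinok, *A Course in Convexity*, American Mathematical Society (2002).

[3] J. Briët, D. Dadush and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity", *Mathematical Programming* 153, 179 - 199 (2015).

[4] A. Cevallos, S. Weltge and R. Zenklusen, "Lifting linear extension complexity bounds to the mixed-integer setting", *Proceedings of SODA* (2018), arXiv:1712.02176.

[5] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere and R. Tao, "Separations in proof complexity and TFNP", *Proceedings of FOCS* (2022).

[6] J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of convex sets and cone factorizations", *Mathematics of Operations Research* 38, 248 - 264 (2013).

[7] D. Grigoriev, "Complexity of Positivstellensatz proofs for the knapsack", *Computational Complexity* 10, 139 - 154 (2001).

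[8] R. Hildebrand, T. Oertel and R. Weismantel, "Note on the complexity of the mixed-integer hull of a polyhedron", *Operations Research Letters* 43 (2015), arXiv:1412.2520.

[9] R. Hildebrand, R. Weismantel and R. Zenklusen, "Extension complexity lower bounds for mixed-integer extended formulations", *Proceedings of SODA* (2017), arXiv:1611.00707.

[10] P. K. Kothari and A. D. Lin, "Exponential lower bounds on semidefinite programming relaxations for CSPs", arXiv:2612.02300 (2026).

[11] P. K. Kothari, R. Meka and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs", *Proceedings of STOC* (2017), arXiv:1610.02704.

[12] J. R. Lee, P. Raghavendra and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations", *Proceedings of STOC* (2015).

[13] H. W. Lenstra, Jr., "Integer programming with a fixed number of variables", *Mathematics of Operations Research* 8, 538 - 548 (1983).

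[14] G. Lindblad, "Expectations and entropy inequalities for finite quantum systems", *Communications in Mathematical Physics* 39, 111 - 119 (1974).

[15] A. Nayak, "Optimal lower bounds for quantum automata and random access codes", *Proceedings of FOCS* (1999).

[16] OpenAI, "Exponential PSD rank of positively shifted matching matrices", preprint, github.com/openai/math (2026).

[17] Y. Pochet and R. Weismantel, "The sequential knapsack polytope", *SIAM Journal on Optimization* 8, 248 - 264 (1998).

[18] A. Potechin, "Sum of squares lower bounds from symmetry and a good story", *Proceedings of ITCS* (2019).

[19] A. Raymond, J. Saunderson, M. Singh and R. R. Thomas, "Symmetric sums of squares over $k$-subset hypercubes", *Mathematical Programming* 167 (2018).

[20] T. Rothvoss, "The matching polytope has exponential extension complexity", *Journal of the ACM* 64 (2017).

[21] J. Schade, M. Sinha and S. Weltge, "Lower bounds on the complexity of mixed-integer programs for stable set and knapsack", arXiv:2308.16711 (2023).

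[22] R. Špalek, "A dual polynomial for OR", arXiv:0803.4516 (2008).
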